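# The Value of Watching the Human: Exact Adaptivity Gaps for the Partial Adaptation Game

Claude

*Autonomous unpublished manuscript*

## Abstract

In the partial adaptation game of Nikolaidis, Nath, Procaccia and Srinivasa, a human learns at a random time how to respond to each robot action, and the robot tracks her learning in order to plan. We ask how much this tracking can gain over repeating one well-chosen action. For nonnegative payoffs and known learning probabilities, we find the exact worst-case ratio for every horizon $T\ge2$ in each of the game's three observation models. All three ratios tend to $5/4$, however many actions the robot has. The bound $5/4+O(1/T)$ holds for any action-by-action learning process in which experience never lowers the robot's forecast below that for a novice, nothing is forgotten, and the mean learning curves are concave. It fails if any of these three conditions is dropped. In the partially observable game with three rounds, repeating one action is always optimal.

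## 1 Introduction

A robot can teach a teammate by acting. A failed attempt shows her what help the robot needs, and she may supply it next time. Since people do not always learn at once, it seems useful for the robot to watch her and replan. Watching has costs, because it requires sensing her state or interrupting her with questions.

Nikolaidis et al. [1] study this situation in a table-clearing task. The robot can stay idle, pick up one bottle, or pick up two. These actions earn $2$, $1$ and $0$ with a novice, and $2$, $3$ and $4$ once she has learned how to help. The authors compute optimal policies and test them on three-round interactions. Two details of that experiment stand out. The optimal policy in the partially observable condition took the same action in every round, and asking participants what they had learned had no significant effect on performance.

These details suggest a question: *over all tasks, how much can a robot that watches and replans gain over one that repeats a single action?*

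We call the ratio of the two optimal payoffs the *gap*. For nonnegative payoffs and known learning probabilities, its supremum over $T$-round games, $T\ge 2$, is as follows (Theorem 2).

| Model of [1] | Worst-case gap |
|---|---|
| $\mathbf M_1$: learning from robot action | $\rho_1(T)=1+\dfrac{\lfloor T^2/4\rfloor}{T(T+1)}$ |
| $\mathbf M_2$: learning from experience, full observability | $\rho_2(T)=1+\dfrac{\lfloor T^2/4\rfloor}{T(T-1)}$ |
| $\mathbf M_3$: learning from experience, partial observability | $\rho_3(T)=1+\dfrac{\lfloor (T-2)^2/4\rfloor}{T(T-1)}$ |

The learning probability may differ between actions. Since $\rho_3(3)=1$, no payoff matrix could have made replanning useful in the partially observable experiment, according to the model.

The limit $5/4$ is not special to these models. We prove the bound $\rho_2(T)$ under three qualitative conditions: experience does not hurt, nothing is forgotten, and mean returns diminish (Theorem 1). This covers gradual learning and noisy observation. We then determine what the first condition implies by itself (Theorem 3). Finally, when an action's payoff depends on up to $d$ facts that may be useful only together, the worst-case gap grows as $\Theta(\log d)$ (Theorem 4).

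## 2 Relevant Work

Nikolaidis et al. [1] give an $O(mT)$ algorithm for $\mathbf M_1$ and $\mathbf M_2$ with $m$ actions and a common learning probability. They formulate $\mathbf M_3$ as a decision process with $3^m$ states. They compare these policies with policies based on a different model of the human. We keep their model and compare with policies that use no feedback.

The closest result is due to Heidari, Kearns and Roth [2]. If the reward of each bandit arm is a fixed nondecreasing function of its number of pulls, then pulling a single arm throughout is optimal. This supplies the benchmark for later work on improving bandits, where the curves are unknown and possibly observed with noise [3, 4, 5, 6]. In our setting the law of the curve is known but its path is random. Observations then predict future rewards, and a single arm need not be optimal. Theorems 1 and 3 give sharp replacements for the result of [2] in this setting.

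For finite-state rested Markovian bandits with unichain arms, the best single arm is within an additive constant of optimal. Hira et al. [7] extend this to a class of restless bandits. The constant depends on the instance, so it gives no uniform guarantee when learning is slow relative to the horizon. General finite-horizon bandits admit constant-factor approximations [8, 9, 10], but those policies observe and switch arms. To our knowledge, the ratios studied here have not been determined before.

Three ideas are borrowed. Comparing adaptive and non-adaptive policies through an *adaptivity gap* follows Dean, Goemans and Vondrák [11]. Our first condition is a version of the "new better than used" property of reliability theory [12], applied to the time needed to learn. Analyzing arms separately by putting a price on each play is in the spirit of Whittle's relaxation [13].

## 3 Formal Model

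A robot and a human play a common-payoff matrix game for $T\ge2$ rounds. In each round the robot chooses a row $i\in[m]$, and the human chooses the column she believes is best. Row $i$ pays $C_i$ before she has learned it and $R_i$ afterwards, where $0\le C_i\le R_i$. Each play of row $i$ teaches her that row, permanently, with a known probability $\alpha_i$. These events are independent. The three models of [1] differ in timing.

$\mathbf M_1.$ Learning occurs before she responds, and the robot sees the outcome in the same round.

$\mathbf M_2.$ Learning occurs after she responds, and the robot is told the outcome before the next round.

$\mathbf M_3.$ Learning occurs after she responds, and the robot finds out only by playing the row again.

We work in a more general setting. Row $i$ has an infinite sequence of nonnegative integrable random payoffs $X_{i,1},X_{i,2},\dots$, and its $k$-th play earns $X_{i,k}$. As in [1], playing one row does not advance another. The *learning curve* of the row is $f_i(k)=\mathbb E X_{i,k}$.

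Let $\mathcal F_t$ be the robot's information after round $t$, including its past choices and its private randomness. A policy chooses the row for round $t$ using $\mathcal F_{t-1}$. Let $N_{i,t}$ count the plays of row $i$ in rounds $1,\dots,t$.

We write $U^*$ for the supremum of the expected total payoff over all policies, and

$$U^c=\max_{i}\sum_{k=1}^T f_i(k)$$

for the value of the best constant policy. We assume $U^c>0$. The **gap** is $U^*/U^c$. When the curves are nondecreasing, the result of [2] shows that no fixed sequence of rows earns more than $U^c$. The gap is then the full value of feedback.

## 4 Approach

We use three conditions, each imposed on every row.

**A1 (experience does not hurt).** The curve $f_i$ is nondecreasing, and under every policy
$$\mathbb E\,[X_{i,N_{i,t}+j}\mid\mathcal F_t]\ \ge\ f_i(j)\qquad(0\le t\le T,\ j\ge1).$$
Whatever the robot has seen, it expects the human to do at least as well from now on as a novice would.

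**A2 (no forgetting).** $X_{i,k+1}\ge X_{i,k}$ for all $k$.

**A3 (diminishing returns).** The curve $f_i$ is concave on $\{1,2,\dots\}$. Individual paths may jump.

**The fact model.** A broad family of examples arises when each row has its own finite set of *facts*. The row's payoff is a nonnegative nondecreasing function $v_i$ of the set of facts the human knows. After its $k$-th play she learns a random subset $S_{i,k}$ of them. These *draws* are independent, with a known law that depends only on $i$. Thus
$$X_{i,k}=v_i(S_{i,1}\cup\dots\cup S_{i,k-1}).$$
The robot may receive any signals, noisy or delayed, about draws already made.

Condition A2 is immediate. For A1, put $N=N_{i,t}$. Given $\mathcal F_t$, the draws $S_{i,N+1},S_{i,N+2},\dots$ retain their original joint law, and
$$X_{i,N+j}\ge v_i(S_{i,N+1}\cup\dots\cup S_{i,N+j-1}).$$
The right side has conditional mean $f_i(j)$. If $v_i$ is submodular, a new draw adds no more to a union of $k$ draws than to a union of $k-1$ of them, so A3 holds too.

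Models $\mathbf M_2$ and $\mathbf M_3$ have one fact per row. The same argument applies to $\mathbf M_1$, where each draw precedes its play. Hence all three satisfy A1–A3.

**Prices.** We will bound each row's expected earnings by an expected sum of *prices*, one for each round in which it is played. A price depends only on the row and on $n=T-t+1$, the number of rounds left at the start of round $t$. Since one row is played per round, the resulting bound does not involve $m$.

## 5 Theory: Arbitrary Observability

Fix a policy and a row, and drop the index $i$. Let $J_t$ indicate that the row is played in round $t$, so that $N_t=J_1+\dots+J_t$. Put $Y(k)=X_1+\dots+X_k$. The row earns $Y(N_T)$.

**Lemma 1.** *Under A1, for all integers $0\le s\le T$ and $q\ge0$,*
$$\mathbb E\,Y(N_s+q)\ \le\ \sum_{j=1}^q f(j)+\mathbb E\sum_{t=1}^{s}J_t\,f(q+s-t+1).$$

With $s=T$ and $q=0$, this says that $f(n)$ is a valid price. To see why, imagine crediting the row with all $T$ plays at the start. Each round spent elsewhere cancels the last play still credited, and by A1 that play was worth at least $f(n)$.

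*Proof.* We use induction on $s$. For $s=0$ the two sides are equal. For $s\ge1$,
$$Y(N_s+q)=Y(N_{s-1}+q+1)-(1-J_s)\,X_{N_{s-1}+q+1}.$$
Since $J_s$ is $\mathcal F_{s-1}$-measurable, A1 shows that the subtracted term has expectation at least $(1-\mathbb E J_s)f(q+1)$. Apply the induction hypothesis with $(s-1,q+1)$ to the first term. ∎

These prices are too high to give $5/4$. The next lemma uses the other two conditions to improve them.

**Lemma 2.** *Assume A1–A3, fix an integer $0\le h\le T$, and define*
$$p(n)=\begin{cases}\dfrac{f(n-h)+f(n+h)}2,& n>h,\\[3mm] \dfrac1{2h}\displaystyle\sum_{j=1}^{2h}f(j),& 1\le n\le h.\end{cases}$$
*Then $\mathbb E\,Y(N_T)\le\mathbb E\sum_{t=1}^T J_t\,p(T-t+1)$.*

The idea is to replace each play in the last $h$ rounds by two plays at half weight. Without forgetting, this can only raise the payoff. The plays that are then cancelled correspond to the middle of the interval $[1,2h]$, where a concave curve has at least its overall average.

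*Proof.* For $h=0$ this is Lemma 1. Let $h\ge1$, and put $s=T-h$ and $\tau=N_T-N_s\le h$. By A2 the function $Y$ is convex, so
$$Y(N_T)\le\tfrac12Y(N_s)+\tfrac12Y(N_s+2\tau).\tag{1}$$
We also have
$$Y(N_s+2h)-Y(N_s+2\tau)=\sum_{j=\tau+1}^{2h-\tau}X_{N_T+j}.$$
Since $\tau$ is $\mathcal F_T$-measurable, A1 shows that the conditional expectation of this sum given $\mathcal F_T$ is at least
$$\sum_{j=\tau+1}^{2h-\tau}f(j)\ \ge\ (2h-2\tau)\,p(1).\tag{2}$$
Inequality (2) holds because, by A3, the pair sums $f(j)+f(2h+1-j)$ are nondecreasing for $1\le j\le h$, and their average is $2p(1)$.

Combining (1) and (2) gives
$$\mathbb E\,Y(N_T)\le\tfrac12\mathbb E\,Y(N_s)+\tfrac12\mathbb E\,Y(N_s+2h)-(h-\mathbb E\tau)\,p(1).$$
By Lemma 1 with $q=0$ and $q=2h$, the first two terms total at most
$$h\,p(1)+\mathbb E\sum_{t\le s}J_t\,p(T-t+1).$$
The terms $h\,p(1)$ cancel. The remaining term $p(1)\,\mathbb E\tau$ is the expected price of the plays in the last $h$ rounds. ∎

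It remains to compare these prices with the value of a constant policy.

**Lemma 3.** *Let $\theta\in\{0,1\}$, and let $f$ be nonnegative, nondecreasing and concave on $\{\theta,\theta+1,\dots\}$. For integers $K\ge2$ and $1\le a\le K\le b$,*
$$\frac{f(a)+f(b)}2\ \le\ \frac{a+b-2\theta}{K+1-2\theta}\cdot\frac1K\sum_{j=1}^Kf(j).$$

*Proof.* Write the line through $(a,f(a))$ and $(b,f(b))$ as $\gamma+\beta(j-\theta)$, taking $\beta=0$ if $a=b$. The hypotheses give $\beta\ge0$ and $\gamma\ge f(\theta)\ge0$. Let $w(j)=\min\{1,(j-\theta)/(a-\theta)\}$, with $w\equiv1$ if $a=\theta$. Concavity gives
$$f(j)\ge\gamma\,w(j)+\beta(j-\theta)\qquad(1\le j\le K).$$
So the average of $f$ on $1,\dots,K$ is at least $\gamma\bar w+\beta(K+1-2\theta)/2$, where $\bar w$ is the average of $w$.

The left side of the claim equals $\gamma+\beta(a+b-2\theta)/2$. The terms in $\beta$ match, and $b\ge K$. It therefore suffices to show that
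$$(a+K-2\theta)\,\bar w-(K+1-2\theta)\ge0.$$
If $a=1$, then $\bar w=1$ and this expression is zero. If $a\ge2$, then $\bar w=1-(a-1+\theta)/(2K)$, and the expression equals $(a-1-\theta)(K-a)/(2K)\ge0$. ∎

**Theorem 1.** *Under A1–A3, the gap is at most*
$$\rho_2(T)\le\frac54+\frac1{4(T-1)}.$$
*If every curve also extends to a nonnegative, nondecreasing, concave function on $\{0,1,\dots\}$, the gap is at most $\rho_1(T)<5/4$.*

*Proof.* Take $\theta=1$ for the first claim and $\theta=0$ for the second. Put $\mu=U^c/T$, and apply Lemma 2 to every row with $h=\lfloor T/2\rfloor$.

If $n\le h$, the price is at most $\mu$, because the curve is nondecreasing and $2h\le T$. If $n>h$, then $n+h\ge T$. Lemma 3 with $K=T$ bounds the price by
$$\mu\,\frac{2n-2\theta}{T+1-2\theta}=\mu\Big(1+\frac{2n-T-1}{T+1-2\theta}\Big).$$
Exactly one row is played in each round, and $\sum_{n=h+1}^T(2n-T-1)=h(T-h)=\lfloor T^2/4\rfloor$. Summing over rows yields
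$$U^*\le\mu\Big(T+\frac{\lfloor T^2/4\rfloor}{T+1-2\theta}\Big).\qquad∎$$

In particular, the bound $\rho_2(T)$ holds in the fact model with submodular payoffs, for any number of facts and any signals.

## 6 Theory: Partial and Full Observability

### 6.1 The cost of delayed observation

In $\mathbf M_3$ the first play of a row tells the robot nothing. This allows slightly lower prices. For $T\ge3$, define
$$\lambda(n)=\max\Big\{1,\frac{2n}{T-1}\Big\}\quad(1\le n\le T-2),\qquad\lambda(T-1)=\lambda(T)=1.$$
Since $\sum_{n=1}^{T-2}(2n-T+1)^+=\lfloor(T-2)^2/4\rfloor$, we have
$$\sum_{n=1}^T\lambda(n)=T\rho_3(T).\tag{3}$$

**Lemma 4.** *In $\mathbf M_3$ with $T\ge3$, every row satisfies*
$$\mathbb E\,Y(N_T)\le\bar f\cdot\mathbb E\sum_{t=1}^TJ_t\,\lambda(T-t+1),\qquad\text{where }\ \bar f=\frac1T\sum_{k=1}^Tf(k).$$

We apply Lemma 2 to the plays after the first. Its prices may exceed $\lambda$ late in the game, but the first play leaves enough slack to cover the excess.

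*Proof.* Hold the policy and the robot's information fixed. Both sides are linear in the payoff sequence. The inequality holds for the constant sequence $C_i$, because $\lambda\ge1$. We may therefore subtract $C_i$ from every payoff of the row. If this leaves $\bar f=0$, there is nothing to prove. Otherwise we rescale, so that $X_1=0$ and $\bar f=1$.

Put $z=f(T)$. Monotonicity gives $z\ge1$, and concavity gives $z\le2$.

Discard the first play by setting
$$\tilde X_k=X_{k+1},\qquad\tilde f(k)=f(k+1),\qquad\tilde J_t=J_t\,\mathbf 1\{N_{t-1}\ge1\}.$$
The number of retained plays is $\tilde N_t=(N_t-1)^+$. These objects satisfy A1. Indeed, with $N'=\max\{N_t,1\}$, the robot has no information about the draws $S_{N'},S_{N'+1},\dots$. The payoff $\tilde X_{\tilde N_t+j}=X_{N'+j}$ includes $j$ of these draws, so its conditional mean is at least $\tilde f(j)$. They also satisfy A2 and A3, and $\tilde J_t$ is $\mathcal F_{t-1}$-measurable.

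The proof of Lemma 2 uses nothing else. Let $p$ be the prices it gives for $\tilde f$ with $h=\lfloor T/2\rfloor-1$. We bound them in three ranges.

* If $n<T/2$, then
$$p(n)\le\frac1{T-2}\sum_{k=1}^{T-2}\tilde f(k)=1+\frac{2-z}{T-2}.$$
For $n\le h$ this follows from monotonicity. Otherwise $T$ is odd and $n=h+1$. Then $p(n)=(\tilde f(1)+\tilde f(T-2))/2$, and the bound follows from concavity.
* If $T/2\le n\le T-2$, then $n+h\ge T-1$. Lemma 3 for $\tilde f$, with $\theta=0$ and $K=T-1$, gives $p(n)\le 2n/(T-1)=\lambda(n)$.
* By concavity, $p(T-1)\le\tilde f(T-1)=z$.

The first two bounds imply
$$\sum_{n=1}^{T-2}\big(p(n)-\lambda(n)\big)^+\le2-z\le1.\tag{4}$$
We now show that $\sum_t\tilde J_t\,p(T-t+1)\le\sum_tJ_t\,\lambda(T-t+1)$ on every sample path. This is trivial if the row is never played.

*Case 1: the row is played in both rounds 1 and 2.* These rounds contribute $2$ to the right side and at most $z$ to the left. The difference covers the excess in (4).

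*Case 2: the row is played, but not in both of these rounds.* Every retained play has $n\le T-2$. The discarded play contributes at least $1$ to the right side and nothing to the left, which again covers (4).

Since the discarded play earns $0$, the lemma follows. ∎

### 6.2 The exact gaps

**Theorem 2.** *For every $T\ge2$ and $r\in\{1,2,3\}$, the supremum of the gap in $\mathbf M_r$, over all nonnegative payoff matrices and all known learning probabilities $\alpha_i$, is $\rho_r(T)$. It is approached by $2\times2$ games with a common learning probability tending to $0$.*

*Proof.* We first prove the upper bounds. In $\mathbf M_1$ the curve $f_i(k)=R_i-(R_i-C_i)(1-\alpha_i)^k$ extends to $k=0$ with value $C_i$. So Theorem 1 covers $\mathbf M_1$ and $\mathbf M_2$. For $\mathbf M_3$ with $T\ge3$, sum Lemma 4 over rows and use (3). For $\mathbf M_3$ with $T=2$, the robot learns nothing before its last choice. It either repeats a row or earns $C_i+C_j\le U^c$.

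For the lower bounds, take a *safe* row $(1,1)$ and a *risky* row $(0,g/\alpha)$, with a human who initially prefers the first column. Let $g=2/(T+1)$ in $\mathbf M_1$, and $g=2/(T-1)$ otherwise. Since $1-(1-\alpha)^k\le k\alpha$, repeating the risky row earns at most $T$. Hence $U^c=T$.

The robot plays the risky row until $h$ rounds remain. It then stays if it knows the row has been learned, and otherwise switches to the safe row.

Consider a risky play made with $n>h$ rounds left. It is the one that teaches her with probability $\alpha(1-o(1))$ as $\alpha\to0$. In that case the robot collects $g/\alpha$ in $n$ rounds under $\mathbf M_1$, and in $n-1$ rounds under $\mathbf M_2$. Under $\mathbf M_3$ it does so in $n-1$ rounds provided that $n>h+1$. The expected payoffs therefore tend to
$$h+g\sum_{n=h+1}^Tn,\qquad h+g\sum_{n=h+1}^T(n-1),\qquad h+g\sum_{n=h+1}^{T-1}n,$$
respectively. With $h=\lfloor T/2\rfloor$, the first two equal $T\rho_1(T)$ and $T\rho_2(T)$. With $h=\lfloor(T-1)/2\rfloor$, the third equals $\sum_{n=1}^{T-1}\max\{1,gn\}=T\rho_3(T)$. ∎

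Thus a robot in $\mathbf M_3$ secures at least $4/5$ of the optimum by comparing $m$ geometric sums, with no need for the $3^m$-state decision process.

## 7 Theory: Other Learners

### 7.1 Removing the conditions

Under A1 alone, the prices of Lemma 1 cannot be improved for any family of curves.

**Theorem 3.** *Under A1,*
$$U^*\le\sum_{n=1}^T\max_i f_i(n).$$
*For any nonnegative nondecreasing curves $f_1,\dots,f_m$, the right side is the supremum of $U^*$ over instances that have these curves and satisfy A1. If the curves, extended by $f_i(0)=0$, are convex, the same holds for instances satisfying A1 and A2.*

A constant policy earns the largest area under one curve. With feedback, the robot can earn up to the area under their upper envelope.

*Proof.* For the upper bound, sum Lemma 1 over rows with $s=T$ and $q=0$.

For the converse, put $f_i(0)=0$ and $\Delta_i(j)=f_i(j)-f_i(j-1)$. At the $l$-th play of row $i$, show the robot an independent coin $\xi_{i,l}\in\{0,1\}$ with mean $\varepsilon$. Define
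$$X_{i,k}=\frac1\varepsilon\sum_{l=1}^k\xi_{i,l}\,\Delta_i(k-l+1).$$
This has mean $f_i(k)$. In the forecast $j$ plays ahead, future coins contribute $f_i(j)$ and past coins contribute a nonnegative amount, so A1 holds. If $\Delta_i$ is nondecreasing, A2 holds too.

With $n$ rounds left, let the robot play a row maximizing $f_i(n)$, until some coin equals $1$. From then on it stays on that row. The first such coin appears in round $t$ with probability $\varepsilon(1-\varepsilon)^{t-1}$, and it earns $\varepsilon^{-1}\max_if_i(T-t+1)$ over the remaining rounds. Sum over $t$ and let $\varepsilon\to0$. ∎

**Corollary 1.** *Let $H_T=\sum_{t=1}^T1/t$. The supremum of the gap depends on the conditions as follows.*

| Conditions | Supremum of the gap |
|---|---|
| A1, A2, A3 | $\rho_2(T)$, which tends to $5/4$ |
| A1, A3 | $\frac1T+\sum_{n=2}^T\frac2{2T-n}$, which tends to $2\ln2$ |
| A1 | $H_T$ |
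| A1, A2 | between $\frac12\ln T$ and $H_T$ |
| A2, A3 | at least $(T+1)/2$ |

*Proof.* The first line follows from Theorems 1 and 2. For the next three we normalize $U^c=1$ and apply Theorem 3, taking one row for each of the curves exhibited.

*A1 and A3.* We have $f(1)\le1/T$, with equality for a constant curve. For $n\ge2$, concavity and monotonicity give $f(k)\ge f(n)\min\{1,(k-1)/(n-1)\}$. Summing over $k$ gives $f(n)\le1/(T-n/2)$, with equality for a multiple of this ramp.

*A1.* Monotonicity gives $f(n)\le1/(T-n+1)$, with equality for a step at $n$.

*A1 and A2.* The upper bound is inherited from A1. For $1\le t\le\lceil T/2\rceil$, use the convex curve
$$f(k)=\frac{(k-T+2t-1)^+}{t(2t-1)}.$$
It sums to $1$ and has $f(T-t+1)=1/(2t-1)$. These values total at least $\frac12\ln T$.

*A2 and A3.* Take $\mathbf M_1$ with $T$ rows $(0,1)$, but hide the learning probabilities. Independently for each row, let $\alpha_i=1$ with probability $\varepsilon$, and $\alpha_i=0$ otherwise. Each payoff sequence is constant, and $U^c=\varepsilon T$. Trying rows in turn and keeping the first that pays earns $(1-o(1))\,\varepsilon T(T+1)/2$ as $\varepsilon\to0$. ∎

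### 7.2 Complementary facts

In the table-clearing task, picking up both bottles earns its full payoff only if the human both moves a bin and empties a bottle. If such facts are learned separately, the payoff need not be submodular, and A3 can fail. The number of facts then controls the gap.

**Theorem 4.** *In the fact model with at most $d\ge1$ facts per row, the gap is at most $1+\ln(d+1)$. If the robot observes which facts are learned, the supremum of the gap over all such instances and all horizons is at least*
$$1+\sum_{j=1}^d\frac{j^j}{(j+1)^{j+1}}\ \ge\ \frac{\ln(d+1)}e.$$

*Proof.* Among $k$ draws, at most $d$ are the only source of some fact. Deleting a uniformly random draw therefore preserves their union with probability at least $1-d/k$. Hence $f(k)\ge(1-d/k)f(k+1)$, or equivalently
$$(k+1)f(k+1)-kf(k)\le(d+1)f(k+1).$$
Sum this over $1\le k<T$ and add $f(1)\le(d+1)f(1)$. We obtain $Tf(T)\le(d+1)U^c$. Monotonicity also gives $f(T-t+1)\le U^c/t$. By Theorem 3, the gap is at most
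$$\sum_{t=1}^T\min\Big\{\frac{d+1}T,\frac1t\Big\}\le\int_0^T\min\Big\{\frac{d+1}T,\frac1x\Big\}\,dx=1+\ln(d+1).$$

For the lower bound, use rows $j=0,\dots,d$. Row $j$ has $j$ facts, and each play teaches each of them independently with probability $\varepsilon$. It pays $(j+1)/(\varepsilon T)^j$ once all are known, and $0$ before. Row $0$ always pays $1$. Since $f_j(k)\le(j+1)((k-1)/T)^j$, we have $U^c=T$.

With $n$ rounds left and no fact yet learned, the robot plays a row maximizing $(j+1)((n-1)/T)^j$. Once any fact is learned, it stays on that row. As $\varepsilon\to0$, each round is reached with no fact learned with probability tending to $1$.

Suppose it then plays row $j\ge1$. The probability that this draw teaches something, and that the $s$ draws starting with it teach all $j$ facts, is $(1+o(1))\,\varepsilon^j(s^j-(s-1)^j)$. Summing over $1\le s\le n-1$, this round contributes $(j+1)((n-1)/T)^j$ in the limit. For $j=0$ it contributes $1$. Letting $T\to\infty$, the supremum of the gap is at least
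$$\int_0^1\max_{0\le j\le d}(j+1)x^j\,dx=1+\sum_{j=1}^d\int_{j/(j+1)}^1\big((j+1)x^j-jx^{j-1}\big)\,dx.$$
The equality holds because $(j+1)x^j$ is unimodal in $j$. The $j$-th integral equals $j^j/(j+1)^{j+1}$, which is at least $1/(e(j+1))$. ∎

## 8 From Theory to Users

The extreme instances of Theorem 2 involve slow learners and large payoffs. The experiment of [1] used $T=3$ and a common learning probability $\alpha=0.9$. To interpret it, we find the worst case for a given $\alpha$.

**Proposition 1.** *In $\mathbf M_2$ with a common $\alpha\in(0,1]$, the maximum gap over nonnegative payoff matrices is*
$$1+\max_{0\le h<T}(1-\alpha)^{T-h}\Big(\frac hT-\frac{G(h)}{G(T)}\Big),\qquad\text{where }\ G(h)=\sum_{k=0}^{h-1}\big(1-(1-\alpha)^k\big).$$

*Proof.* Normalize $U^c=T$. Each pair $(C_i,R_i)$ then lies in the triangle with vertices $(0,0)$, $(1,1)$ and $(0,R^*)$, where $R^*=T/G(T)>1$. Fix a policy as a function of the learning history. Its value is linear and nondecreasing in the payoffs. We may therefore assume that every row is safe, $(1,1)$, or risky, $(0,R^*)$. Adding a row cannot lower $U^*$, so we may assume that both kinds occur.

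A learned risky row has the largest payoff and is kept. Until one is learned, all risky rows are interchangeable, so a policy amounts to a sequence of safe and risky plays. Exchanging a safe play with a risky play that immediately follows it cannot lower the value: it changes nothing on failure, and replaces a payoff of $1$ by $R^*$ on success.

So we may put all the safe plays, say $h$ of them, at the end. Compared with repeating a risky row, which earns $T$, this gains $h-R^*G(h)$ with probability $(1-\alpha)^{T-h}$. The choice $h=T$ gains nothing. ∎

**Partial observability.** Since $\rho_3(3)=1$, a constant policy is optimal for every matrix and all known learning probabilities. A study in which replanning is strictly useful in $\mathbf M_3$ needs at least four rounds.

**Full observability.** For $T=3$ and $\alpha=0.9$, Proposition 1 gives a maximum gap of $1+2/105$. Models $\mathbf M_2$ and $\mathbf M_3$ have the same $U^c$. So with these parameters, asking the human what she has learned raises the optimal payoff by less than $2\%$ for every nonnegative matrix.

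These are statements about the model, and real participants may depart from it. They are consistent with the absence of a significant observability effect in [1]. They do not weaken that study's main finding, since the robot still needs a good model of the human to choose which action to repeat.

## 9 Conclusion

With nonnegative payoffs and known learning probabilities, feedback in the partial adaptation game is worth a factor of exactly $\rho_1(T)$, $\rho_2(T)$ or $\rho_3(T)$ in the worst case. Their common limit $5/4$ extends to every learning process satisfying A1–A3. Feedback can be worth more when people forget, when facts are useful only in combination, or when the robot does not know which actions can be learned. These are natural settings for experiments on the value of sensing the human.

Two constants remain open. Under A1 and A2 alone, we place the coefficient of $\ln T$ only between $1/2$ and $1$. For $d\ge2$ complementary facts, we do not know whether the lower bound of Theorem 4 is the exact limit for long horizons, as it is for $d=1$.
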